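# The Exact Sample Exponent for Learning a Fixed-Size Reservoir Memory under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An episodic memory holds a few past states. Young, Sutton and Yang (2018) proposed to learn which ones by training the weights of a reservoir sampler. Their analysis assumes that what the agent remembers does not influence what it later experiences. We remove this assumption.

Consider episodes of length $T$, returns in $[0,1]$, a fixed number $n$ of slots, write weights in $[1,\kappa]$, and agents whose memory selects among $m$ given base policies. For fixed $\kappa>1$ and $m$, we show that $T^{n(c(\kappa)+\ln m)+o(1)}\ln(2H)$ episodes suffice to find the best of $H$ agents, to any fixed accuracy, in every partially observable environment. Here $c(\kappa)$ is an explicit constant. No learner has a smaller worst-case exponent, and no other sampler for the same memory distribution attains a smaller one at every fixed accuracy. The result extends to growing weight ranges: for $\kappa=T$ and $m=1$, the dependence on the horizon is $T^{(1+o(1))n\ln T}$. These bounds count episodes and not computation.

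We also show that the original gradient rule can have the wrong sign at every parameter value, even with a perfect critic. For sampling with exponential keys, we give an unbiased online gradient estimate of variance at most $\frac n4(\ln(\kappa T/n)+2)$ when the log-weights have gradients of norm at most one. This is optimal among model-free unbiased estimates from one on-policy episode, up to an additive $O(n\ln(2\kappa))$.

---

A reinforcement learning (RL) agent needs memory whenever its present observation leaves out something that matters. Learning what to remember is then a control problem in its own right. The contents of memory determine the actions, the actions determine the later states, and those states compete for space in memory. With a decision to write at each of $T$ steps, general learning guarantees are exponential in $T$. The usual way to avoid this is to restrict the environment.

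Young, Sutton and Yang (2018) restrict the memory instead. Their agent gives each state a learned weight and keeps a weighted sample of $n$ states by reservoir sampling. They train the weights with a simple rule that differentiates only through a recalled state. They point out that their derivation treats the visited states as independent of the earlier contents of memory, and they leave the consequences open. This independence fails as soon as the agent uses its memory to decide where to go. We call that dependence *feedback*.

In this work we determine what feedback costs. It can reverse the original gradient estimate, but it does not make learning exponential in the horizon. Suppose that the weights lie in $[1,\kappa]$ and that the memory selects among $m$ given base policies. Define

$$
\lambda=\frac{\kappa\ln\kappa}{\kappa-1},\qquad c(\kappa)=\lambda-1-\ln\lambda,\qquad L=n\big[c(\kappa)\ln T+\ln m\,\ln(\kappa T)\big]. \tag{1}
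$$

Our main result is that the worst-case number of episodes needed to learn a near-best agent is $e^{(1+o(1))L}$, up to a factor logarithmic in the number of candidates. This holds for fixed $n$ and fixed accuracy, when $\kappa$ is bounded away from $1$ and $\ln\kappa\le T^{o(1)}$. It assumes nothing about observability, mixing or the number of hidden states. For constant $\kappa$ and $m$ the bound is polynomial in $T$. For example, $c(2)\approx0.06$ and $c(10)\approx0.62$.

Our approach treats the reservoir as a channel from the write rule to the environment. The rule can affect the environment only through writes, and these become rare as the episode goes on. We compute how much information the writes can carry when the environment adapts to all earlier writes. Importance sampling turns this quantity into an upper bound. An environment that rewards a secret pattern of writes turns it into a lower bound.

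## 1 Related Work

The closest work is Young et al. (2018), whose memory distribution and sampler we use. Earlier reservoir samplers include those of Chao (1982), Vitter (1985) and Efraimidis and Spirakis (2006). It is classical that an unweighted reservoir makes about $n\ln(T/n)$ replacements. Ben-Eliezer and Yogev (2020) study whether such a reservoir remains representative of a stream that reacts to it. They do not consider learning the sampling rule.

Kearns et al. (1999) and Peshkin and Shelton (2002) evaluate whole policy classes in arbitrary partially observable environments, with worst-case bounds exponential in the horizon. That dependence is necessary in general (Krishnamurthy et al., 2016). For better bounds under assumptions on the environment, see Efroni et al. (2022), Liu et al. (2022), Golowich et al. (2022) and Hu and Wager (2023). Jia et al. (2023) ask, as we do, when the structure of the policy class alone is enough. Their results concern deterministic Markov policies. We know of no earlier matching bounds for reservoir memories.

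Our methods borrow two ideas. The first is that importance sampling needs a sample size exponential in the typical log likelihood ratio (Chatterjee and Diaconis, 2018). The second comes from the Poisson channel (Kabanov, 1978; Davis, 1980), whose capacity with feedback is found by bounding $x\ln x$ by a chord and is attained by two-level inputs. A reservoir differs in that its write rate is normalized by all earlier inputs, and one write can rearrange several slots.

Our gradient estimate is a likelihood ratio estimate (Williams, 1992) that uses the score of a censored observation, familiar from survival analysis. For policy gradients with internal state, see Aberdeen and Baxter (2002) and Kar et al. (2026). Li et al. (2026) study credit that passes from a differentiable memory through the environment. Our contribution on gradients is the counterexample and the two variance bounds.

## 2 Architecture

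An episode has $T>n$ steps, with states $S_t$ and actions $A_t$ in countable sets. The environment draws each state from an arbitrary distribution given the earlier states and actions. It draws a return $R\in[0,1]$ from an arbitrary distribution given the whole episode.

At step $t$ the agent acts using $S_t$ and its memory $M_{t-1}$, a list of at most $n$ earlier states. It then offers $S_t$ to a sampler, which produces $M_t$. We say that $S_t$ is *written* if it enters the memory. The first $n$ states are always written.

We are given *base policies* $\pi_1,\dots,\pi_m$, each mapping $(S_t,M_{t-1})$ to a distribution over actions. An *agent* is a pair $\alpha=(w,g)$:

- The *write rule* $w$ maps states to $[1,\kappa]$.
- The *selection rule* $g$ maps memories to $\{1,\dots,m\}$. The agent acts with $\pi_{g(M_{t-1})}$.

We write $J(\alpha)$ for the expected return. The case $m=1$ is that of learning a write network for fixed query and policy networks. Taking $m=|\mathcal A|^k$, where $\mathcal A$ is the action set, covers all deterministic policies that depend arbitrarily on memory and see the current state through a fixed cue with $k$ values.

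Put $w_t=w(S_t)$ and $W_t=w_1+\dots+w_t$. For a set $U$ of times, define

$$
e_k(U)=\sum_{I\subseteq U,\ |I|=k}\ \prod_{i\in I}w_i,\qquad Z_t=e_n(\{1,\dots,t\}).
$$

A *product sampler* is a randomized online procedure that sees only the weights and never recovers a discarded state. For every fixed sequence of weights and every $t\ge n$, it must hold each $n$-set $I$ of times with probability $\prod_{i\in I}w_i/Z_t$. It may keep any internal information.

Young et al. (2018, Theorem 1 and Corollary 1.1) prove that the following is a product sampler, and that on a fixed sequence its stored states are in uniformly random order. We call it the *swap sampler*. After step $n$ it randomly permutes the slots. At the start of each update $t>n$, let $U_i$ be $\{1,\dots,t-1\}$ without the times stored in slots $1,\dots,i-1$, and put

$$
a_i=\frac{e_{n-i}(U_i)}{e_{n-i+1}(U_i)}\quad(1\le i\le n),\qquad a_{n+1}=0.
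$$

The new state starts in a buffer. For $i=1,\dots,n$, the buffer is exchanged with slot $i$ with probability

$$
1-\frac{1+\omega a_{i+1}}{1+\omega a_i}, \tag{2}
$$

where $\omega$ is the weight currently in the buffer. The final buffer is discarded.

Let $\sigma_t$ be the set of slots at which an exchange occurs. A write occurs exactly when $\sigma_t\neq\emptyset$. The probabilities of making no exchange telescope. Hence, whatever the memory contains, the conditional probability of a write is

$$
p_t=\frac{w_ta_1}{1+w_ta_1}=1-\frac{Z_{t-1}}{Z_t}. \tag{3}
$$

Equation (3) remains true under feedback.

## 3 Algorithm

Section 3.1 considers local improvement of a write rule. Section 3.2 finds a near-best agent in a whole class.

### 3.1 Gradient Estimate

Here the write rule $w_\theta$ is continuously differentiable in a parameter $\theta$, which is held fixed during an episode. The rest of the agent is fixed.

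#### 3.1.1 One-State Memory Case

With one slot, the rule of Young et al. moves $\theta$ in the direction

$$
\sum_{t\ge2}\delta_t\,\nabla\ln w_\theta(M_{t-1}), \tag{4}
$$

where $\delta_t$ is the one-step temporal difference error of a critic.

**Proposition 1.** *There is an environment with $T=4$, a fixed policy, and a write rule with parameter $\theta\in(0,1)$ for which $J'(\theta)=1/4$, while (4) has expectation $-1/8$, at every $\theta$. The critic in this example equals the expected return given the entire history of states.*

*Proof.* See Appendix A. ∎

In this example, following the expected update drives the return to its infimum.

#### 3.1.2 Multiple-State Memory Case

An exact gradient must account for each write decision, including decisions to reject a state. This is simplest for the *key sampler* of Efraimidis and Spirakis (2006), whose memory distribution differs from the product distribution when $n>1$. It gives $S_t$ the key $k_t=E_t/w_t$, where the $E_t$ are independent exponential variables of mean one, and keeps the $n$ smallest keys.

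Let $\tau_t$ be the largest stored key before $S_t$ is offered, with $\tau_t=\infty$ for $t\le n$. Define

$$
s_t=\mathbf 1\{k_t<\tau_t\}-w_t\min(k_t,\tau_t),\qquad
\widehat G=\Big(R-\tfrac12\Big)\sum_{t=1}^T s_t\,\nabla\ln w_\theta(S_t). \tag{5}
$$

The sum is accumulated online in one vector. It needs neither a critic nor backpropagation through time.

For the lower bound, call a sampler *responsive* if it sees only the weights and has these properties at constant weight sequences:

- The distribution of its set of write times is differentiable in the weights.
- It writes at time $t>n$ with probability $n/t$.
- The derivative of that probability in $\ln w_t$ is at least $(n/t)(1-n/t)$.

Both the swap sampler and the key sampler are responsive.

**Theorem 1.** *Let $T>n\ge1$ and $\kappa>1$. Consider write rules with values in $[1,\kappa]$ and $\|\nabla\ln w_\theta\|_2\le1$.*

*(a) With the key sampler, in every environment,*

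$$
\mathbb E\widehat G=\nabla J(\theta),\qquad \mathbb E\|\widehat G\|_2^2\le\frac n4\Big(\ln\frac{\kappa T}{n}+2\Big).
$$

*(b) For every responsive sampler there is a policy and a one-parameter write rule with the following property. Any estimate of $J'(0)$ that is computed from one episode of this agent, and is unbiased in every environment, has variance at least $\frac n4(\ln\frac Tn-2)$ in some environment.*

*Proof.* See Appendix B. ∎

Differentiating through just one stored state also remains possible, at the price of more variance. Keep one additional slot, which the policy never reads, as a reservoir with weights $|s_t|$. If it ends the episode holding $S_i$, replace the sum in (5) by

$$
\operatorname{sign}(s_i)\Big(\sum_t|s_t|\Big)\nabla\ln w_\theta(S_i).
$$

Its conditional expectation given the episode and the keys is the original sum, so the estimate stays unbiased.

### 3.2 Evaluation Procedure

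We now return to the swap sampler. Algorithm 1 evaluates every agent from the same episodes. It has a slack parameter $\eta>0$ and uses a constant $\kappa_1=\kappa_1(n,\eta)$ chosen in Appendix C. Set $\gamma_t=1$ if $\kappa\ge\kappa_1$, and $\gamma_t=1/t$ otherwise.

**Algorithm 1: evaluating a class of reservoir agents.**

1. Collect $K$ episodes as follows.
   - Fill and permute the first $n$ slots as the swap sampler does.
   - At each $t>n$, write with probability $n/t$.
   - At a write, take $\sigma_t$ to be a uniform nonempty set of slots with probability $\gamma_t$, and a uniform single slot otherwise. Perform these exchanges in order.
   - Draw a fresh uniform base policy at the start and after every write.
2. Let $Q_t$ be this distribution of $\sigma_t$. Let $P_t^\alpha$ be the distribution given by (2), using the weights of $\alpha$ on the observed states and memory. For each agent and episode, compute
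$$
\rho_\alpha=\prod_{t>n}\frac{P_t^\alpha(\sigma_t)}{Q_t(\sigma_t)}\ \prod_{\text{policy draws}}m\,\mathbf 1\{\text{the draw equals }g(\text{current memory})\}.
$$
3. Let $\widehat J(\alpha)$ be the average of $R\,\rho_\alpha\mathbf 1\{\rho_\alpha\le e^{(1+\eta)L}\}$. Return an agent that maximizes $\widehat J$.

The recursions of Young et al. compute $P_t^\alpha$ online from $O(n)$ numbers per candidate, so the episodes need not be stored.

**Theorem 2.** *Fix $n\ge1$, $\kappa_0>1$ and $\varepsilon,\eta\in(0,1)$. There is a $T_0$ such that the following holds for all $T\ge T_0$, $\kappa\ge\kappa_0$, $m\ge1$ and $\zeta\in(0,1)$. Take any environment, any base policies, and any class of $H$ agents using the swap sampler. If*

$$
K\ge10\,\varepsilon^{-2}e^{(1+\eta)L}\ln(2H/\zeta),
$$

*then with probability at least $1-\zeta$ we have $|\widehat J(\alpha)-J(\alpha)|\le\varepsilon$ for every agent in the class.*

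*Proof.* See Appendix C. ∎

For comparison, suppose that there is no feedback. That is, actions do not affect states, and $R$ is a sum of nonnegative rewards $r_t(S_1,\dots,S_t,A_t)$. Run the swap sampler with constant weights and draw a uniform base policy at every step. Reweight each $r_t$ by the likelihood ratio of the current memory and base policy alone.

This ratio is at most $m\min(\kappa,T)^n$, so $O(m\min(\kappa,T)^n\varepsilon^{-2}\ln(2H/\zeta))$ episodes suffice. For fixed $\kappa$ this does not grow with $T$. In that regime, the growth proved in the next section is due entirely to feedback.

## 4 Lower Bounds and Results

We show that Theorem 2 is tight using a problem we call the *secret knock problem*. The state $S_t$ shows the time $t$ and the previous action. The actions are $0,1,\dots,m$, and a nonzero action is a *knock*. Base policy $\pi_z$ plays $z$ if the preceding state is in memory, and plays $0$ otherwise.

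Part of the episode is divided into blocks. Block $j$ has length $d_j$ and a public pattern of weights with sum $x_j$. The secret $\theta$ specifies a cyclic shift of each pattern, which gives weights $w_t$, and a label $z_j\in\{1,\dots,m\}$ for each block. Outside the blocks $w_t=1$.

If $t$ is the first time in block $j$ with $A_{t+1}\ne0$, the block scores

$$
Y_j=\begin{cases}\ln(m\,d_jw_t/x_j)&\text{if }A_{t+1}=z_j,\\-\infty&\text{otherwise.}\end{cases} \tag{6}
$$

A block with no such time scores $0$. The return is $1$ if $\sum_jY_j\ge(1-\eta)L$, and $0$ otherwise.

The agent $\alpha_\theta$ uses the weights $w_t$. It selects $\pi_{z_j}$ when its newest stored state belongs to block $j$, and $\pi_1$ in all other cases.

**Theorem 3.** *Fix $n\ge1$, $\kappa_0>1$ and $\eta\in(0,1)$. Let $m=m(T)\ge1$, and let $\kappa=\kappa(T)\ge\kappa_0$ satisfy $\ln\ln(\kappa T)=o(\ln T)$. For large $T$ there is a secret knock problem with $H$ secrets, where $\ln H=O(\ln(\kappa T)\ln(mT))$, such that:*

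*(a) For every learner using $K$ episodes, there is a secret for which its output policy has expected return at most $(K+1)e^{-(1-\eta)L}$. The learner may use unlimited memory, choose any actions and output any policy.*

*(b) With the swap sampler, $\alpha_\theta$ has return $1-o(1)$ when the secret is $\theta$.*

*(c) With any product sampler, $\alpha_\theta$ has return at least $\varepsilon_0(n,\kappa_0,\eta)>0$ when the secret is $\theta$.*

*Proof.* See Appendix D. ∎

**Corollary 3.1.** *Let $n,\kappa,m$ be as in Theorem 3 and fix $\varepsilon\in(0,1/2)$. Let $K^*$ be the least number of episodes that suffices to find an $\varepsilon$-best agent with probability $2/3$. Here the worst case is over all environments, all base policies, and all classes of swap-sampler agents with $\ln H\le\ln^3(\kappa mT)$. Then*

$$
\ln K^*=(1+o(1))L.
$$

*Proof.* Apply Theorem 2 with accuracy $\varepsilon/2$, and note that $\ln\ln(\kappa mT)=o(L)$. Conversely, by Theorem 3(b), a successful learner has expected return at least $1/4$ on every secret when $T$ is large. Part (a) then gives $K^*+1\ge e^{(1-\eta)L}/4$. Both bounds hold for every fixed $\eta>0$. ∎

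The case $\kappa=T$ is of particular interest, since weights of that order are needed to retain one marked state among $T$ with constant probability. With $m=1$, feedback raises the dependence on the horizon from at most $T^n$ to $T^{(1+o(1))n\ln T}$.

Sampling is essential to the upper bound. Suppose that one slot simply keeps the highest-scoring state so far. Suitable scores then produce any pattern of writes at times $2,\dots,T-1$. Rewarding one secret pattern forces $\Omega(2^T)$ episodes, by the argument for Theorem 3(a).

## 5 Conclusion

We have determined the sample exponent for learning a reservoir memory of fixed size that influences the agent's own experience. With a fixed weight range and a fixed number of base policies, polynomially many episodes suffice in every environment. The swap sampler attains the best exponent available to any product sampler across fixed accuracies. Its original gradient rule can fail under feedback, while exponential keys give an exact online gradient with nearly optimal variance.

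The global procedure enumerates its candidates, so efficient optimization for particular network classes remains open. So does the exact exponent when the number of slots grows with the horizon.

## References

D. Aberdeen and J. Baxter. Scaling internal-state policy-gradient methods for POMDPs. *ICML*, 2002.

O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 1982.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

M. H. A. Davis. Capacity and cutoff rate for Poisson-type channels. *IEEE Transactions on Information Theory*, 1980.

P. Efraimidis and P. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 2006.

Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

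N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

Y. M. Kabanov. The capacity of a channel of the Poisson type. *Theory of Probability and Its Applications*, 1978.

A. Kar, S. Chandak, R. Singh, S. Sinhahajari, E. Moulines, S. Bhatnagar and N. Bambos. Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816, 2026.

M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NIPS*, 2016.

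X. Li, J. Z. Huang and J. Duan. When does backpropagating through policy memory matter? Separating representation credit from closed-loop credit. arXiv:2609.33169, 2026.

Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

L. Peshkin and C. Shelton. Learning from scarce experience. *ICML*, 2002.

J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 1985.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

K. J. Young, R. S. Sutton and S. Yang. Integrating episodic memory into a reinforcement learning agent using reservoir sampling. arXiv:1806.00540, 2018.

## A Proof of Proposition 1

The first three states are $a,b,c$, with weights proportional to $\theta$, $1-\theta$ and $1$. At steps 3 and 4 the action names the state in memory. The fourth state is $d_a$ or $d_b$, according to the action at step 3. The only reward follows step 4:

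| $(M_2,M_3)$ | Probability | Reward |
|---|---|---|
| $(a,a)$ | $\theta/2$ | $0$ |
| $(a,c)$ | $\theta/2$ | $1$ |
| $(b,b)$ | $(1-\theta)/2$ | $1/2$ |
| $(b,c)$ | $(1-\theta)/2$ | $0$ |

Thus $J(\theta)=(1+\theta)/4$. The exact critic has $V(a)=V(b)=V(c)=J$, $V(d_a)=1/2$ and $V(d_b)=1/4$.

Every $\delta_t$ has mean zero, so a common rescaling of the weights does not change the expectation of (4). We may therefore take the three logarithmic derivatives to be $1/\theta$, $-1/(1-\theta)$ and $0$.

We have $\delta_2=0$. Step 3 contributes $(\frac12-J)-(\frac14-J)=\frac14$ in expectation. Step 4 contributes

$$
\frac\theta2\cdot\frac{0-\frac12}{\theta}-\frac{1-\theta}{2}\cdot\frac{\frac12-\frac14}{1-\theta}=-\frac38.
$$

The total is $-1/8$. ∎

## B Proof of Theorem 1

**Part (a).** The sampler uses a key only through $o_t=\min(k_t,\tau_t)$, and $\tau_t$ is determined by $o_1,\dots,o_{t-1}$. Given the past and $S_t$, the variable $o_t$ has density

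$$
w_t^{\mathbf 1\{o_t<\tau_t\}}e^{-w_to_t}
$$

with respect to Lebesgue measure on $[0,\tau_t)$, plus a unit mass at $\tau_t$ when $\tau_t$ is finite. These are the only factors in the likelihood of an episode that depend on $\theta$. Its score is therefore $\Psi=\sum_ts_t\nabla\ln w_\theta(S_t)$.

Relative to the rule $w\equiv1$, the likelihood has gradient of norm at most $\kappa^T\sum_t(1+\kappa o_t)$, which is integrable. We can differentiate under the expectation to obtain $\mathbb E[R\Psi]=\nabla J$ and $\mathbb E\Psi=0$. This proves unbiasedness.

Put $x=w_t\tau_t$. Given the past and $S_t$, the coefficient $s_t$ has mean zero and second moment

$$
\int_0^x(1-u)^2e^{-u}\,du+x^2e^{-x}=1-e^{-x}.
$$

This is the conditional probability of a write. Martingale increments are orthogonal, so $\mathbb E\|\widehat G\|_2^2\le\frac14\mathbb EN$, where $N$ is the number of writes.

Let $\Phi_t$ be the sum of the logarithms of the stored keys. A write at $t>n$ lowers this sum by $\ln(\tau_t/k_t)$. Given the past and a write, $k_t$ has a decreasing density on $[0,\tau_t]$. It is therefore stochastically smaller than a uniform variable there, and the expected decrease is at least $1$. Hence

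$$
\mathbb EN\le n+\mathbb E\Phi_n-\mathbb E\Phi_T.
$$

However the states are chosen, $E_t/\kappa\le k_t\le E_t$. Jensen's inequality gives $\mathbb E\Phi_n\le0$, and

$$
-\Phi_T\le n\ln\frac{\kappa T}{n}+\sum_{t=1}^T\Big(\ln\frac{n}{TE_t}\Big)_+.
$$

Each summand has mean $\int_0^\infty\Pr(E_t<ne^{-u}/T)\,du\le n/T$. Thus $\mathbb EN\le n\ln(\kappa T/n)+2n$.

**Part (b).** We first check that the two samplers are responsive. In both cases, the probabilities of write patterns are rational functions of the positive weights. For the swap sampler, (3) has derivative $p_t(1-p_t)$ in $\ln w_t$. For the key sampler, a state of relative weight $v$ that follows $t-1$ equal weights is rejected with probability $\prod_{i=1}^n(t-i)/(t-i+v)$. At $v=1$ the write probability is $n/t$, and its derivative is

$$
\Big(1-\frac nt\Big)\sum_{i=1}^n\frac1{t-i+1}\ge\Big(1-\frac nt\Big)\frac nt.
$$

Now take any responsive sampler. Let the states show the time, and let each action report whether the preceding state is in memory. The actions reveal the write indicators $X=(X_t)_{n<t<T}$.

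At the constant weight $\sqrt\kappa$, define $\psi_t(X)=\partial\ln\Pr(X)/\partial\ln w_t$. Patterns of probability zero have derivative zero, since their probability is at a minimum, and we set $\psi_t=0$ on them. We have $\mathbb E\psi_t=0$ and $\mathbb E[\psi_tX_t]\ge\operatorname{Var}X_t$. Cauchy–Schwarz gives $\mathbb E\psi_t^2\ge\operatorname{Var}X_t$.

Averaging over independent signs shows that, for some $u_t\in\{-1,1\}$, the function $\psi=\sum_tu_t\psi_t$ satisfies

$$
F:=\mathbb E\psi^2\ge\sum_{n<t<T}\frac nt\Big(1-\frac nt\Big)\ge n\ln\frac Tn-2n.
$$

Use the rule $w_\theta(S_t)=\sqrt\kappa\,e^{\theta u_t}$ near $\theta=0$, with $u_t=0$ at the remaining times.

For small $|\gamma|$, let the return be Bernoulli with mean $\frac12+\gamma\psi(X)$. In this environment $J'(0)=\gamma F$. An unbiased estimate $\widetilde G$, even one that sees the sampler's internal randomness, must satisfy

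$$
\gamma F=\mathbb E_{\gamma=0}\Big[\widetilde G\,\big(1+2\gamma\psi(X)(2R-1)\big)\Big].
$$

In the environment $\gamma=0$ it follows that $\mathbb E\widetilde G=0$ and $\mathbb E[\widetilde G\psi(X)(2R-1)]=F/2$. Cauchy–Schwarz gives $\operatorname{Var}\widetilde G\ge F/4$. ∎

## C Proof of Theorem 2

We first prove bounds that hold for every sequence of weights. They therefore also hold for sequences produced by feedback. In this appendix and the next, put

$$
\ell=\ln(\kappa T),\qquad D=\min(\ln\kappa,\ln T)+\ln m.
$$

We have $1<\lambda\le\min(\kappa,1+\ln\kappa)$ and $0<c(\kappa)\le\ln\kappa$. Also $c(\kappa)/\ln\kappa\to1$ as $\kappa\to\infty$. Consequently,

$$
L=\Theta(D\ell),\qquad D=\Omega(1), \tag{7}
$$

with constants depending only on $n$ and $\kappa_0$.

**Lemma 1.** *Suppose that $|U|\ge k\ge1$, and that the weights in $U$ have sum $W$ and are at most $\omega$. Then*

$$
\frac{W-(k-1)\omega}{k}\le\frac{e_k(U)}{e_{k-1}(U)}\le\frac Wk.
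$$

*In particular, $p_t\le n\kappa/W_t$.*

*Proof.* The first claim follows from

$$
k\,e_k(U)=\sum_{I\subseteq U,\ |I|=k-1}\Big(\prod_{i\in I}w_i\Big)\Big(W-\sum_{i\in I}w_i\Big).
$$

For the second, (3) gives $p_t\le\kappa/(\kappa+1/a_1)\le n\kappa/(W_{t-1}+\kappa)\le n\kappa/W_t$. ∎

Define, for $0\le u\le\ell$,

$$
\varphi_T(u)=\min(u,\ln T)-(u-\ln\kappa)_+.
$$

This is the convolution of the indicator functions of $[0,\ln T]$ and $[0,\ln\kappa]$. It is nonnegative, 1-Lipschitz and at most $\min(\ln\kappa,\ln T)$. Its integral is $\ln\kappa\ln T$.

**Lemma 2.** *Let $u_t=\frac1n\ln Z_t$. For every sequence of weights in $[1,\kappa]$, we have $\ln(tp_t/n)\le\varphi_T(u_t)+\ln n$ for $t>n$, and*

$$
\sum_{t>n}p_t\le n\ell,\qquad \sum_{t>n}p_t\,\varphi_T(u_t)\le n\ln\kappa\ln T+n\ell.
$$

*Proof.* Since $(t/n)^n\le\binom tn\le Z_t\le W_t^n$, we have $u_t\in[0,\ell]$ and $t/n\le\min(e^{u_t},T)$. Lemma 1 gives $p_t\le n\min(1,\kappa e^{-u_t})$. Multiplying these bounds proves the first claim.

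By (3), $p_t=1-e^{-n(u_t-u_{t-1})}\le n(u_t-u_{t-1})$. The intervals $[u_t-p_t/n,u_t]$ therefore have disjoint interiors and lie in $[0,\ell]$. Each has length at most $1$, so $\varphi_T(u_t)\le\varphi_T+1$ throughout it. Integrating $1$ and $\varphi_T+1$ over these intervals gives the other two claims. ∎

For a bounded weight range we need a finer estimate.

**Lemma 3.** *If $\kappa\le\kappa_1$, every sequence of weights in $[1,\kappa]$ satisfies*

$$
\sum_{t>n}\Big(\frac1t-\frac{w_t}{W_t}\Big)=O(1),\qquad
\sum_{t>n}\frac{w_t}{W_t}\ln\frac{tw_t}{W_t}\le c(\kappa)\ln T+O(1).
$$

*The constants depend only on $n$ and $\kappa_1$.*

*Proof.* Put $y_t=\ln(W_t/t)\in[0,\ln\kappa]$. Then

$$
y_t-y_{t-1}=\frac{w_t}{W_t}-\frac1t+O(t^{-2}), \tag{8}
$$

and summing proves the first claim.

By convexity, $w\ln w\le\lambda(w-1)$ on $[1,\kappa]$, with equality at both ends. Using this and then (8),

$$
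\begin{aligned}
\frac{w_t}{W_t}(\ln w_t-y_t)
&\le\frac{w_t}{W_t}(\lambda-y_t)-\frac{\lambda e^{-y_t}}t\\
&=\frac{\lambda-y_t-\lambda e^{-y_t}}t+(\lambda-y_t)(y_t-y_{t-1})+O(t^{-2}).
\end{aligned}
$$

The function $\lambda-y-\lambda e^{-y}$ has maximum $c(\kappa)$, at $y=\ln\lambda$. The middle term is the increment of the bounded quantity $\lambda y_t-y_t^2/2$, up to $O(t^{-2})$. Summing proves the second claim. ∎

**Lemma 4.** *There is a $\kappa_1(n,\eta)$ such that, in an episode run by $\alpha$,*

$$
\Pr\big(\ln\rho_\alpha>(1+\eta)L\big)\to0\qquad\text{as }T\to\infty.
$$

*The convergence is uniform over $\kappa\ge\kappa_0$, $m$, the agent, the base policies and the environment.*

*Proof.* In such an episode all policy selections agree with $g$. Hence

$$
\ln\rho_\alpha=(n+1)\ln m+\sum_{t>n}\xi_t,\qquad
\xi_t=\ln\frac{P_t^\alpha(\sigma_t)}{Q_t(\sigma_t)}+\mathbf 1\{\sigma_t\ne\emptyset\}\ln m.
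$$

The first term is $O(L/\ell)$. Below we condition on everything that precedes the draw of $\sigma_t$. This determines $w_t$, $p_t$ and $u_t$.

*Case $\kappa\ge\kappa_1$.* Steps without a write contribute at most

$$
-\sum_{t>n}\ln(1-n/t)=\ln\binom Tn\le n\ell.
$$

Each nonempty pattern has $Q_t(\sigma)\ge n2^{-n}/t$ and $P_t^\alpha(\sigma)\le p_t$. By Lemma 2, a write contributes at most

$$
b_t=\varphi_T(u_t)+\ln m+\ln(n2^n)=O(D).
$$

The same lemma shows that, on every trajectory,

$$
n\ell+\sum_tp_tb_t\le n\ln\kappa\ln T+n\ell\ln m+C_n\ell,
$$

where $C_n$ depends only on $n$. Recall that $c(\kappa)/\ln\kappa\to1$, and note that $\ell/(\ln\kappa\ln T)=1/\ln\kappa+1/\ln T$. We can therefore choose $\kappa_1(n,\eta)$ so that the right side is at most $(1+\eta/2)L$ for all large $T$.

The martingale $\sum_t(\mathbf 1\{\sigma_t\ne\emptyset\}-p_t)b_t$ has variance $O(D^2\ell)=O(L^2/\ell)$. Chebyshev's inequality finishes this case.

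*Case $\kappa<\kappa_1$.* Constants may now depend on $\kappa_1$. For $t$ beyond a constant, Lemma 1 gives $a_i=(n-i+1)/W_t+O(t^{-2})$. The exchange probability (2) is then $(\omega/W_t)(1+O(1/t))$. It follows that

$$
P_t^\alpha(\{i\})=\frac{w_t}{W_t}\big(1+O(1/t)\big),\qquad P_t^\alpha(|\sigma_t|\ge2)=O(t^{-2}).
$$

Also $Q_t(\{i\})=t^{-1}(1+O(1/t))$, and every nonempty pattern has $Q_t(\sigma)\ge2^{-n}t^{-2}$. Thus $\xi_t\le\xi'_t$, where, for a suitable constant $C$,

$$
\xi'_t=\begin{cases}
n/t-nw_t/W_t+Ct^{-2}&\text{if }\sigma_t=\emptyset,\\
\ln(tw_t/W_t)+\ln m+C/t&\text{if }|\sigma_t|=1,\\
C\ln t+\ln m&\text{if }|\sigma_t|\ge2.
\end{cases}
$$

The constant number of earlier steps contribute at most $O(D)$. The conditional mean of $\xi'_t$ is

$$
n\frac{w_t}{W_t}\ln\frac{tw_t}{W_t}+n\Big(\frac1t-\frac{w_t}{W_t}\Big)+p_t\ln m+O(t^{-2}\ln t).
$$

By Lemmas 2 and 3, these means sum to at most $L+O(1)$ on every trajectory. The conditional second moments are $O(D^2/t)$. The centered sum is therefore a martingale of variance $O(D^2\ell)=O(L^2/\ell)$, and Chebyshev's inequality applies again. ∎

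*Proof of Theorem 2.* The agent and the collection procedure share the environment, the base policies and the distribution of the initial permutation. The agent changes its selection only after a write. Every exchange pattern and every selection after a write has positive probability under collection. Hence $\rho_\alpha$ is the likelihood ratio between the two distributions of episodes.

Put $\Gamma=e^{(1+\eta)L}$. By Lemma 4, for large $T$,

$$
\mathbb E\widehat J(\alpha)=\mathbb E_\alpha\big[R\,\mathbf 1\{\rho_\alpha\le\Gamma\}\big]\in[J(\alpha)-\varepsilon/2,\ J(\alpha)].
$$

Each term of the average lies in $[0,\Gamma]$ and has mean at most $1$, so its variance is at most $\Gamma$. By Bernstein's inequality, a deviation of more than $\varepsilon/2$ from the mean has probability at most $2\exp(-K\varepsilon^2/(10\Gamma))$. A union bound over the $H$ agents completes the proof. ∎

## D Proof of Theorem 3

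We first specify the blocks. Let $\nu\in(0,1)$ be a small constant, to be chosen in terms of $n$, $\kappa_0$ and $\eta$. Put

$$
t_0=\lceil\ell^2\rceil,\qquad G=\lfloor T/\ell^2\rfloor,\qquad
x_j=\nu t_0(1+\nu)^{j-1},\qquad d_j=\min(\lceil x_j/\lambda\rceil,G).
$$

Let $B$ be the largest $j$ with $x_j\le\kappa G$. The episode begins with $t_0$ states of weight $1$, followed by blocks $1,\dots,B$. The total weight before block $j$ is then exactly $x_j/\nu$, whatever the secret.

The hypothesis $\ln\ell=o(\ln T)$ gives

$$
\ln G=(1-o(1))\ln T,\qquad \ln x_1=o(\ln T),\qquad (1-o(1))\ell\le\nu B\le2\ell+1. \tag{9}
$$

For large $T$, the blocks end by time $t_0+BG<T$.

We have $x_1/\lambda\to\infty$, and $\lambda$ is bounded away from $1$ and is at most $\kappa$. It follows that $d_j<x_j\le\kappa d_j$ for large $T$. We can therefore choose the pattern of block $j$ in $[1,\kappa]^{d_j}$ with sum $x_j$, and with all but at most one entry equal to $1$ or $\kappa$. There are at most $(mT)^B$ secrets, as the theorem requires.

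For $t$ in block $j$, put $v_t=w_t/x_j$, and define

$$
I_j=\sum_{t\in\text{block }j}v_t\ln(d_jv_t)\ge0.
$$

This is the relative entropy of the normalized pattern from the uniform distribution. It does not depend on the shift.

**Lemma 5.** *For each fixed $\nu$ and all large $T$,*

$$
n\nu\sum_{j=1}^B(I_j+\ln m)\ge(1-\eta/4)L.
$$

*Proof.* By (9), it suffices to prove $\nu\sum_jI_j\ge(1-\eta/4)c(\kappa)\ln T$. We split at a large constant $\kappa_2(\eta)$.

*Case $\kappa\ge\kappa_2$.* Let $h_j$ be the number of entries of pattern $j$ that exceed $1$. Then $1\le h_j\le2\max(1,x_j/\kappa)$. These entries carry a fraction at least $1-d_j/x_j\ge1-2/\lambda$ of the weight.

Merge these entries into one group and all the others into a second group. Merging cannot increase relative entropy, and a distribution on two points has entropy at most $\ln2$. Hence

$$
I_j\ge(1-2/\lambda)\ln(d_j/h_j)-\ln2.
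$$

Let $\varphi_G$ be $\varphi_T$ with $T$ replaced by $G$. Since $d_j\ge\min(x_j,G)/\lambda$,

$$
\ln(d_j/h_j)\ge\varphi_G(\ln x_j)-\ln(2\lambda).
$$

The points $\ln x_j$ are spaced by at most $\nu$, and $\varphi_G$ is nonnegative and 1-Lipschitz. Therefore

$$
\nu\sum_j\varphi_G(\ln x_j)\ge\int_{\ln x_1}^{\ln(\kappa G)}\varphi_G(u)\,du-\ell\ge\ln\kappa\,(\ln G-\ln x_1)-\ell.
$$

Combining these bounds with (9) gives

$$
\frac{\nu\sum_jI_j}{\ln\kappa\ln T}\ge1-\frac2\lambda-o(1)-O\Big(\frac{\ln(2\lambda)}{\ln\kappa}+\frac{\ln(2\lambda)}{\ln T}\Big),
$$

with an absolute implied constant. Since $\lambda\le1+\ln\kappa$ and $\ln\ell=o(\ln T)$, this exceeds $1-\eta/4$ when $\kappa_2$ and $T$ are large. Finally, $c(\kappa)\le\ln\kappa$.

*Case $\kappa<\kappa_2$.* At least $(1-o(1))\ln T/\nu$ blocks have $x_j\le\lambda G$. In each of them $d_j/x_j=1/\lambda+o(1)$. All but at most one of their weights satisfy $w\ln w=\lambda(w-1)$. Hence, uniformly over these blocks,

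$$
I_j=\lambda\Big(1-\frac{d_j}{x_j}\Big)+\ln\frac{d_j}{x_j}+O(1/x_j)=c(\kappa)+o(1).
$$

The other blocks contribute nonnegative terms, and $c(\kappa)$ is bounded away from zero. ∎

**Lemma 6.** *Run $\alpha_\theta$ with any product sampler when the secret is $\theta$. If $\nu$ is sufficiently small in terms of $n$, then for large $T$,*

$$
Y_j\le D,\qquad \mathbb EY_j\ge n\nu(I_j+\ln m)-O(\nu^2D),\qquad \mathbb EY_j^2=O(\nu D^2).
$$

*The constants depend only on $n$ and $\kappa_0$.*

*Proof.* The weights depend only on time, so the defining property of a product sampler applies. A state is written exactly when it is in memory just after being offered. The probability of a write at $t$ is thus $1-Z_{t-1}/Z_t=p_t$.

During block $j$, the total weight so far is $(x_j/\nu)(1+O(\nu))$ and each weight so far is at most $x_j$. Equation (3) and Lemma 1 give

$$
p_t=n\nu v_t\big(1+O(\nu)\big). \tag{10}
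$$

In the rest of the proof, sums and products range over block $j$. Let $f_t\le p_t$ be the probability that the first write of the block is at $t$. If the block has no write, the memory at its end contains only earlier states. Under the product distribution, the latter event has probability $\prod_t(1-p_t)$. Thus $\sum_tf_t\ge1-\prod_t(1-p_t)$, and

$$
\sum_t(p_t-f_t)\le\frac12\Big(\sum_tp_t\Big)^2=O(\nu^2). \tag{11}
$$

The agent knocks exactly after its writes, and always with the right label. A first write at $t$ therefore scores $y_t=\ln(md_jv_t)$. Since $d_jv_t\le\min(\kappa,T)$, we have $y_t\le D$.

The inequality $z\ln^2z\le1$ on $(0,1]$ shows that the terms with $y_t<0$ contribute at most $1$ to $\sum_tv_ty_t^2$. Hence $\sum_tv_ty_t^2=O(D^2)$, and so $\sum_tv_t|y_t|=O(D)$. Using (10) and (11),

$$
\mathbb EY_j=\sum_tf_ty_t\ge\sum_tp_ty_t-D\sum_t(p_t-f_t)\ge n\nu(I_j+\ln m)-O(\nu^2D).
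$$

Likewise, $\mathbb EY_j^2\le\sum_tp_ty_t^2=O(\nu D^2)$. ∎

*Proof of Theorem 3.* Write $Y=\sum_jY_j$.

**Part (a).** Fix any sequence of actions and draw the secret uniformly. In a block with a knock, the label is right with probability $1/m$. Independently, the weight at the first knock has mean $x_j/d_j$. Thus (6) gives $\mathbb E_\theta e^{Y_j}=1$, and this also holds for a block with no knock.

The blocks have independent secrets, so $\mathbb E_\theta e^Y=1$. By Markov's inequality, the action sequence is rewarded with probability at most $e^{-(1-\eta)L}$.

Run the learner's output policy for one additional episode. Couple these $K+1$ episodes with a run that has the same state dynamics but always returns $0$. In that run the actions are independent of the secret, and the two runs agree until the first reward. The probability of any reward is therefore at most $(K+1)e^{-(1-\eta)L}$. This bounds the output's expected return on average over secrets, and hence for at least one secret.

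**Part (c).** By (7) and (9), the errors in Lemma 6 sum to $O(B\nu^2D)=O(\nu L)$. Choose $\nu$ so that this is at most $\eta L/4$. Lemma 5 then gives $\mathbb EY\ge(1-\eta/2)L$. Since $Y\le BD=O(L/\nu)$,

$$
\Pr\big(Y\ge(1-\eta)L\big)\ge\frac{\eta L}{2BD}\ge\varepsilon_0(n,\kappa_0,\eta)>0.
$$

**Part (b).** For the swap sampler, (3) is the probability of a write conditional on the whole past. Here it is deterministic, so the write indicators are independent. The $Y_j$ are then independent as well. Lemma 6 gives

$$
\operatorname{Var}Y=O(B\nu D^2)=O(L^2/\ell).
$$

Since $\mathbb EY\ge(1-\eta/2)L$, Chebyshev's inequality shows that the expected return is $1-O(1/\ell)$. ∎
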